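\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\CII}{C_{\mathrm{II}}}
\newcommand{\step}[1]{\smallskip\noindent\textit{\textbf{Step #1:}}}
\DeclareMathOperator{\rank}{rank}

\title{Multi-Server Private Information Retrieval with Private Coded Side
Information Containing the Demand:\\ A Converse and Improved Large-Field Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

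\begin{document}
\maketitle

\begin{abstract}
We study Private Information Retrieval with Private Coded Side Information
(PIR-PCSI) from $N\ge2$ non-colluding servers that store the same $K$ messages.
A user holds a random linear combination of $M\ge 2$ messages and wants one of
these $M$ messages. No server may learn anything about the indices of the demand
and of the combined messages. Kazemi, Karimi, Heidarzadeh, and Sprintson achieved
the rate $(1+1/N+\dots+1/N^{K-M})^{-1}$ and left its optimality open.

With the capacity defined as a supremum over field sizes and message lengths, we
show that this rate is optimal only when $M=K$. For fixed $K$ and $M$ and growing
$N$, we prove that the capacity exceeds $1-1/N$ by
$\Theta(N^{-\lfloor (K-M)/2\rfloor-1})$, with leading constant $1$ when $K-M$ is
even. The previous rate exceeds $1-1/N$ by about $N^{-(K-M)-1}$. We also find the
capacity exactly in two families. It is $(1+1/N+\dots+1/N^{K/2-1})^{-1}$ for
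$M=2$ and even $K$, and it is $3/4$ for $N=2$ and $M=K-1\ge3$. The converse holds
for arbitrary protocols over every finite field. The protocols have zero error
and perfect privacy, and approach the stated rates over large prime fields.
\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) lets a user download one of $K$ messages from
$N$ servers without disclosing its index to any single server~\cite{chor}. The
largest possible download rate, or capacity, is
$(1+1/N+\dots+1/N^{K-1})^{-1}$~\cite{sj}. Side information can raise this
rate~\cite{kadhe}. If the user knows $M$ other messages, whose indices must also
stay private, then $K$ is replaced by $K-M$ in the formula~\cite{chen}.

In the PIR-PCSI problem, introduced by Heidarzadeh, Kazemi, and
Sprintson~\cite{hks}, the user knows only one random linear combination of $M$
messages. The demand lies outside this combination in Model~I and inside it in
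Model~II. For one server, the capacity of Model~II is $1/(K-M+1)$ when
$M>(K+1)/2$, and is achieved with a Generalized Reed--Solomon (GRS)
code~\cite{hks,role}. Lu and Jafar~\cite{lu} proved that it is $2/K$ for
$2\le M\le (K+1)/2$. Both values are suprema over fields.

Kazemi, Karimi, Heidarzadeh, and Sprintson~\cite{kkhs} treated several servers by
combining the GRS code with the Private Computation (PC) scheme of Sun and
Jafar~\cite{pc}. This settled Model~I. For the capacity $\CII$ of Model~II it
gave~\cite[Theorem~2]{kkhs}
\begin{equation}\label{eq:old}
\CII\ \ge\ \Bigl(1+\frac1N+\dots+\frac1{N^{K-M}}\Bigr)^{-1},
\end{equation}
and the tightness of~\eqref{eq:old} was left open. We are not aware of a later
improvement for $N\ge2$. This question is the subject of the present work.

\subsection{Main Contributions}

The bound~\eqref{eq:old} is the capacity of ordinary PIR with $K-M+1$ messages.
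We show that, for fixed $K,M$ and many servers, the capacity behaves instead like
that of ordinary PIR with $\lfloor (K-M)/2\rfloor+1$ messages. We also show
that~\eqref{eq:old} is strict for every $N\ge2$ and $2\le M<K$. This includes the
range $M>(K+1)/2$, where the GRS code is optimal for one server and the PC scheme
is optimal for its own problem. Our bounds coincide when $M=2$ and $K$ is even,
and when $N=2$ and $M=K-1\ge3$. The improved rates are obtained over large
fields.

The main idea is the following. In~\cite{kkhs}, all servers work with the same
coded messages. In our protocols each server multiplies the demand by a different
scalar and returns only a part of each field element that it computes. The
undesired messages stay aligned across the servers, while the parts of the demand
do not. The random coefficients of the side information hide this difference.

Several ingredients come from earlier work. Using the random coefficients to hide
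the alignment of partial symbols is the idea of Lu and Jafar~\cite{lu} for one
server. Our first protocol asks each server for one combination or for nothing,
with a designed distribution on supports, as in~\cite{tian,wang}. Our second
protocol writes signed sums like those of~\cite{pc} in the language of exterior
algebra. One version of it uses the GRS construction of~\cite{hks}, and the other
uses the counting recursion of the multi-message scheme of Banawan and
Ulukus~\cite{bu}. Recovering a residue from leading digits of its multiples is
the hidden number problem~\cite{bv}. The converse starts from the recursion
of~\cite{sj,chen,bu}.

\section{Problem Formulation}

We use Model~II of~\cite{kkhs}. Bold letters denote random variables, and
$[i]=\{1,\dots,i\}$. Each of $N\ge2$ non-colluding servers stores the messages
$\bX_1,\dots,\bX_K$, which are independent and uniform on
$\F_{q^m}\cong\F_q^m$. Let $L=m\log_2q$ and $\bX_T=(\bX_k)_{k\in T}$.

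Let $2\le M\le K$. The \emph{side information index set} $\bS$ is a uniform
$M$-subset of $[K]$, and the \emph{demand index} $\bW$ is uniform on $\bS$. Given
these, the coefficients $\bC=(\mathbf c_k)_{k\in \bS}$ are independent and
uniform on $\F_q^\times$. The triple $(\bW,\bS,\bC)$ is independent of the
messages. The user knows this triple and the \emph{side information}
$\bY=\sum_{k\in\bS}\mathbf c_k\bX_k$.

The user generates discrete queries $\bQ=(\bQ_1,\dots,\bQ_N)$ from
$(\bW,\bS,\bC,\bY)$ and private randomness. Server $n$ returns an answer $\bA_n$
that is a function of $\bQ_n$ and $\bX_{[K]}$. With $\bA=(\bA_1,\dots,\bA_N)$, a
protocol must satisfy
\begin{align*}
H(\bX_{\bW}\mid \bA,\bQ,\bY,\bW,\bS,\bC)&=0 &&\text{(recoverability)},\\
I(\bW,\bS;\bQ_n,\bA_n,\bX_{[K]})&=0\quad\text{for all }n\in[N]
&&\text{($(W,S)$-privacy)}.
\end{align*}
The coefficients need not be private.

The \emph{rate} of a protocol is $L/H(\bA)$. The \emph{capacity} $\CII$ is the
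supremum of the rate over all protocols, $q$, and $m$. Our theorems hold whether
$q$ ranges over primes, as in~\cite{kkhs}, or over prime powers, as in~\cite{lu}.
They also hold with $\sum_nH(\bA_n)$ in place of $H(\bA)$, since the
achievability proofs bound this larger quantity.

\section{Main Results}

It is convenient to express rates through the decreasing function
\[
R(\Psi)=\frac{1-1/N}{1-1/\Psi}\quad(\Psi>1),\qquad\text{for which}\qquad
R(N^t)=\Bigl(1+\frac1N+\dots+\frac1{N^{t-1}}\Bigr)^{-1}
\]
for positive integers $t$. Define $\Psi^*$ by $\CII=R(\Psi^*)$, and put
\[
r=K-M+1,\qquad s=\lfloor (K-M)/2\rfloor .
\]
The bound~\eqref{eq:old} reads $\Psi^*\le N^r$. Theorem~\ref{thm:main} gives the
true exponent for large $N$. It follows from Theorems~\ref{thm:conv}
and~\ref{thm:ach}, which hold for every $N\ge2$. Theorem~\ref{thm:conv} is proved
in Section~\ref{sec:conv}, Theorem~\ref{thm:ach} in Sections~\ref{sec:one}
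and~\ref{sec:ext}, and Theorem~\ref{thm:main} at the end of
Section~\ref{sec:one}.

\begin{theorem}\label{thm:main}
Fix $2\le M\le K$. As $N\to\infty$,
\[
\CII=1-\frac1N+
\begin{cases}
\bigl(1+O(1/N)\bigr)\,N^{-s-1}, & K-M\text{ even},\\[2pt]
\Theta(N^{-s-1}), & K-M\text{ odd}.
\end{cases}
\]
The implied constants depend only on $K$ and $M$.
\end{theorem}

The capacity of Model~I is $R(N^{K-M})$~\cite[Theorem~1]{kkhs}. Hence, when
$K-M\ge3$ and $N$ is large, a combination that contains the demand is strictly
more useful than one that does not.

\begin{theorem}\label{thm:conv}
For $N\ge2$ and $2\le M\le K$, we have $\Psi^*\ge N^{s+1}$. If $K-M$ is odd and
$M\ge3$, then $\Psi^*\ge(2N-1)N^s$.
\end{theorem}

To state the achievable rates, for $a\in[M-1]$ let
\[
b_a=\min\Bigl\{N,\Bigl\lfloor\frac{M-1}{a}\Bigr\rfloor\Bigr\},\qquad
w_a=\binom{M-1}{a}\Bigl(\frac N{b_a}-1\Bigr),
\]
and define non-negative numbers $y_0,\dots,y_K$ by
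\begin{equation}\label{eq:y}
y_0=1,\qquad y_1=\dots=y_{M-1}=0,\qquad
y_i=\sum_{a=1}^{M-1}w_a\,y_{i-a-1}\quad(M\le i\le K).
\end{equation}

\begin{theorem}\label{thm:ach}
For $N\ge2$ and $2\le M\le K$, we have $\Psi^*\le\min\{\Psi_1,\Psi_2,\Psi_3\}$,
where
\[
\Psi_1=\sum_{i=0}^K\binom Ki y_i,\qquad
\Psi_2=N^r-N(N-1)^{r-1}\Bigl(1-\frac1{\min\{N,r\}}\Bigr),\qquad
\Psi_3=N^{K/2}.
\]
Each rate $R(\Psi_i)$ is approached by protocols over large prime fields.
\end{theorem}

The bound $\Psi_1$ has the right order for large $N$. The other two bounds give
the following consequences.

\begin{corollary}
Let $N\ge2$ and $2\le M\le K$.
\begin{enumerate}
\item[(i)] Equality holds in~\eqref{eq:old} if and only if $M=K$.
\item[(ii)] If $N=2$ and $M=K-1\ge3$, then $\CII=3/4$, whereas~\eqref{eq:old}
gives $2/3$.
\item[(iii)] If $M=2$ and $K$ is even, then
$\CII=(1+1/N+\dots+1/N^{K/2-1})^{-1}$.
\item[(iv)] For fixed $N$ and $M$, we have $\CII=1-1/N+\Theta(N^{-K/2})$ as
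$K\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $M<K$, then $r\ge2$ and $\Psi_2<N^r$. If $M=K$, then $N\le\Psi^*\le\Psi_2=N$.
In~(ii), $3\le\Psi^*\le\Psi_2=3$. In~(iii), $N^{s+1}=\Psi_3$. Part~(iv) follows
from $N^{(K-M+1)/2}\le\Psi^*\le N^{K/2}$.
\end{proof}

For $M=2$, the rate in~(iii) can also be obtained by running the scheme
of~\cite{bu} on the half-messages of~\cite{lu}. For $M\ge3$, one of the two halves
that the user needs is a linear combination, so that shortcut does not give
$\Psi_3$.

\section{The Converse}\label{sec:conv}

In this section we prove Theorem~\ref{thm:conv}. Fix a protocol over any finite
field. Write $H_{W,S}$ for entropy under the condition $(\bW,\bS)=(W,S)$. By
privacy, the law of $(\bQ_n,\bA_n,\bX_{[K]})$ is the same under all these
conditions. Hence
\[
f(T)=\frac1{NL}\sum_{n=1}^NH_{W,S}(\bA_n\mid\bQ_n,\bX_T),\qquad T\subseteq[K],
\]
does not depend on $(W,S)$. Let $D_{W,S}=H_{W,S}(\bA\mid\bQ,\bC,\bY)/L$. The
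inverse of the rate is at least the average of $D_{W,S}$ over all pairs $(W,S)$.

\begin{lemma}\label{lem:chain}
If $W\in S\setminus T$ and $|S\setminus T|\ge2$, then
\begin{align*}
Nf(T)&\ge\frac1LH_{W,S}(\bA\mid\bQ,\bC,\bY,\bX_T)\\
&\ge1+\frac1{NL}\sum_{n=1}^NH_{W,S}(\bA_n\mid\bQ,\bC,\bY,\bX_T,\bX_W)
\ \ge\ 1+f(T\cup S).
\end{align*}
\end{lemma}

\begin{proof}
The first inequality follows from subadditivity and from dropping conditions.

Since $\bY$ involves a message outside $T\cup\{W\}$, the demand is independent of
$(\bC,\bY,\bX_T)$. Given $(\bC,\bY)$, the queries are independent of the
messages. Thus $H_{W,S}(\bX_W\mid\bQ,\bC,\bY,\bX_T)=L$, and recoverability gives
\[
H_{W,S}(\bA\mid\bQ,\bC,\bY,\bX_T)=L+H_{W,S}(\bA\mid\bQ,\bC,\bY,\bX_T,\bX_W).
\]
Replacing $\bA$ by $\bA_n$ on the right and averaging over $n$ proves the second
inequality.

For the third, condition further on $\bX_{T\cup S}$. The other messages are
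independent of $(\bQ,\bC,\bX_{T\cup S})$, and $\bA_n$ is a function of
$(\bQ_n,\bX_{[K]})$. So the resulting entropy equals
$H_{W,S}(\bA_n\mid\bQ_n,\bX_{T\cup S})$.
\end{proof}

If $M\le|T|\le K-2$, we can form $S$ from two indices outside $T$, one of them
being $W$, and $M-2$ indices in $T$. Applying Lemma~\ref{lem:chain} in this way
$s$ times gives
\begin{equation}\label{eq:f}
f(T)\ge\sum_{t=1}^sN^{-t}=\frac{1-N^{-s}}{N-1}
\qquad\text{whenever }M\le|T|\le K-2s .
\end{equation}
Lemma~\ref{lem:chain} with $T=\emptyset$ now yields
$D_{W,S}\ge1+f(S)\ge1/R(N^{s+1})$. This proves the first claim of
Theorem~\ref{thm:conv}.

For the second claim we keep the coefficients in the conditioning. The next lemma
deals with the possibility that the queries depend on $\bY$. Let
$\hat\bC=\bC/\mathbf c_W$ and $\hat\bY=\bY/\mathbf c_W$.

\begin{lemma}\label{lem:indep}
Let $M<K$. Given $(\bW,\bS)=(W,S)$, the pair $(\bQ_n,\hat\bC)$ is independent of
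$\bX_{[K]}$, and
\[
H_{W,S}(\bA_n\mid\bQ,\bC,\bY,\bX_W)=H_{W,S}(\bA_n\mid\bQ_n,\hat\bC,\hat\bY,\bX_W).
\]
\end{lemma}

\begin{proof}
Fix a query $Q_n$. Given $(W,S)$, the probability $\Pr(\bQ_n=Q_n\mid\bX_{[K]})$
is a function of $\bX_S$, and by privacy it is the same function for all $(W,S)$.
Every index is missed by some $S$, so this function is constant.

This constant is the sum over $\hat C$ of
$\Pr(\bQ_n=Q_n,\hat\bC=\hat C\mid\bX_{[K]})$, and each summand is a function of
$\sum_k\hat c_k\bX_k$. Distinct vectors $\hat C$ are not proportional, because
$\hat c_W=1$. So the summands are pairwise independent. Their variances add up to
zero, and therefore each is constant. This proves the independence.

The identity holds because $(\bQ,\bC)$ is generated from $(\hat\bC,\hat\bY)$
using only $\mathbf c_W$ and the private randomness, which are independent of
$(\hat\bC,\bX_{[K]})$.
\end{proof}

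Now let $K-M=2s+1$ and $M\ge3$. Take
\[
T=[M+1],\qquad (W_1,S_1)=(1,[M]),\qquad (W_2,S_2)=(2,T\setminus\{M\}).
\]
For $i=1,2$, let $\mathbf V_i$ consist of $\bX_{W_i}$ and a combination of
$\bX_{S_i}$ with any fixed non-zero coefficients. The four linear forms are
independent, since only one involves $\bX_M$ and only one other involves
$\bX_{M+1}$. So $\mathbf V_1$ and $\mathbf V_2$ are independent functions of
$\bX_T$. The answer $\mathbf a$ to any fixed query therefore satisfies
$I(\mathbf a;\mathbf V_1)+I(\mathbf a;\mathbf V_2)\le I(\mathbf a;\bX_T)$, that
is,
\[
H(\mathbf a\mid\mathbf V_1)+H(\mathbf a\mid\mathbf V_2)\ge
H(\mathbf a)+H(\mathbf a\mid\bX_T).
\]
Average this over $n$, over $\bQ_n$, and over the two coefficient vectors, where
the $i$-th vector has the law of $\hat\bC$ given $(\bQ_n,W_i,S_i)$. Put
$D=(D_{W_1,S_1}+D_{W_2,S_2})/2$. Lemma~\ref{lem:indep}, Lemma~\ref{lem:chain}
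applied to the empty set, and~\eqref{eq:f} give
\[
2D\ \ge\ 2+f(\emptyset)+f(T)\ \ge\ 2+\frac DN+\frac{1-N^{-s}}{N-1}.
\]
This rearranges to $D\ge1/R((2N-1)N^s)$. The same holds after any permutation of
$[K]$, and averaging over the permutations completes the proof of
Theorem~\ref{thm:conv}.

\section{The Single-Combination Protocol}\label{sec:one}

In this section we prove $\Psi^*\le\Psi_1$ and Theorem~\ref{thm:main}. From now
on $q$ is a large prime, except in Example~2. For $x\in\F_q$ with representative
$\bar x\in\{0,\dots,q-1\}$, let $\|x\|$ be the distance from $\bar x/q$ to the
nearest integer. For an integer $g\ge2$, let $\tau_g(x)=\lfloor g\bar x/q\rfloor$
be the first base-$g$ digit of $\bar x/q$. Then
\begin{equation}\label{eq:norm}
\|x\pm x'\|\le\|x\|+\|x'\|,\qquad
\tau_g(x)=\tau_g(x')\ \Longrightarrow\ \|x-x'\|<1/g .
\end{equation}

Take $m=1$ and $g=\lceil q^{1/(N-1)}\rceil$. Let $\theta_1=0$ and
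$\theta_n=g^{n-2}$ for $2\le n\le N$. For large $q$ these are distinct in $\F_q$,
and we fix two further distinct elements $\xi,\xi'$. Each query will be a vector
in $\F_q^K$. Its \emph{zero set} is the set of coordinates where it vanishes.

\medskip\noindent\textbf{Single-Combination protocol:} There are three steps.

\step1 The user chooses zero sets $Z_1,\dots,Z_N$. One of the following options
is selected, with probability proportional to its weight. In both kinds of
option, $Z_0$ ranges over all subsets of $[K]\setminus S$.
\begin{itemize}
\item Option $(Z_0,a)$, for $a\in[M-1]$, has weight
$\frac N{b_a}\binom{M-1}a\,y_{K-|Z_0|-a-1}$. The user draws disjoint $a$-subsets
$J_1,\dots,J_{b_a}$ of $S\setminus\{W\}$ uniformly. Then
$Z_n=Z_0\cup J_n\cup\{W\}$ for $n\le b_a$, and $Z_n=Z_0$ for $n>b_a$.
\item Option $(Z_0,J)$, for $J=\{W\}$ or $\emptyset\ne J\subseteq S\setminus\{W\}$,
has weight $y_{K-|Z_0|-|J|}$. Here $Z_n=Z_0\cup J$ for all $n\in[N]$.
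\end{itemize}

\step2 Let $\psi_n=\theta_n$ if $W\in Z_n$, and $\psi_n=\xi$ otherwise. For
$j\in S\setminus\{W\}$, let $\alpha_j=\psi_n$ if $j\in Z_n$ for some $n$, and
$\alpha_j=\xi'$ otherwise. This is well defined, because if $j$ lies in several
$Z_n$ then all $\psi_n$ equal $\xi$. The user draws independent uniform
$\beta_k\in\F_q^\times$ for $k\notin S\cup Z_0$, and forms $u_1,\dots,u_N$ by
\[
u_{n,k}=\begin{cases}
c_W(\psi_n-\theta_n), & k=W,\\
c_k(\psi_n-\alpha_k), & k\in S\setminus\{W\},\\
0, & k\in Z_0,\\
\beta_k, & k\notin S\cup Z_0 .
\end{cases}
\]
By construction, the zero set of $u_n$ is exactly $Z_n$.

\step3 The user sends $u_1,\dots,u_N$ to the servers in a uniformly random order.
A server that receives $u\neq0$ returns $\tau_{4g}(u\cdot X)$, where
$u\cdot X=\sum_ku_kX_k$. A server that receives $0$ returns nothing.

\medskip\noindent\textbf{Example 1.} Let $K=5$, $M=3$, $W=1$, and $S=\{1,2,3\}$.
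Then $y_3=N-1$, $y_4=0$, and $y_5=(N-1)(N-2)$. The options of positive weight are
as follows.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Zero sets $Z_1,\dots,Z_N$ & Weight\\ \hline
$[5],\{4,5\},\dots,\{4,5\}$ & $N$\\
$\{1,2\},\{1,3\},\emptyset,\dots,\emptyset$ & $N(N-1)$\\
all equal to one of the other seven pairs & $N-1$ each\\ \hline
\end{tabular}
\end{center}
Every pair is equally likely to be the zero set seen by a given server. The total
weight is $\Psi_1=N^2+7(N-1)$. For comparison, the converse is $\Psi^*\ge N^2$,
and~\eqref{eq:old} is $\Psi^*\le N^3$.

\begin{lemma}
The Single-Combination protocol satisfies the recoverability and $(W,S)$-privacy
conditions, and its rate is at least $R(\Psi_1)-o(1)$ as $q\to\infty$.
\end{lemma}

\begin{proof}
\emph{Privacy.} Fix $(W,S)$ and a server. We claim that each $Z\subseteq[K]$ is
the zero set of its query with total weight $y_{K-|Z|}$. Let $Z_0=Z\setminus S$
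and $i=K-|Z_0|\ge M$. There are three cases.
\begin{itemize}
\item If $Z\cap S$ consists of $W$ and $a\ge1$ other indices, only option
$(Z_0,a)$ contributes. It gives the server the set $Z$ with probability
$\frac{b_a}N\binom{M-1}a^{-1}$, so the weight is $y_{i-a-1}$.
\item If $Z\cap S=\emptyset$, option $(Z_0,a)$ gives the server the set $Z$ with
probability $1-b_a/N$. The weight is $\sum_aw_ay_{i-a-1}=y_i$, by~\eqref{eq:y}.
\item Otherwise only option $(Z_0,Z\cap S)$ contributes, with weight $y_{K-|Z|}$.
\end{itemize}
So the weights sum to $\Psi_1$, and the zero set is $Z$ with probability
$y_{K-|Z|}/\Psi_1$.

The choices in Step~1 and the order in Step~3 are independent of the $c_k$. Given
these choices, each non-zero coordinate of the query is a fixed non-zero multiple
of its own $c_k$ or $\beta_k$. The query is therefore uniform among the vectors
with its zero set. Its law does not depend on $(W,S)$ or on the messages, which
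proves privacy.

\emph{Recoverability.} We have
\[
u_n\cdot X=\psi_nY-\theta_nc_WX_W+\Bigl(\sum_{k\notin S\cup Z_0}\beta_kX_k
-\sum_{j\in S\setminus\{W\}}\alpha_jc_jX_j\Bigr),
\]
and the last term does not depend on $n$. Suppose that two databases $X,X'$ give
the same side information and the same answers, and let $\eta=c_W(X_W-X'_W)$.
By~\eqref{eq:norm}, $\|u_n\cdot(X-X')\|<1/(4g)$ for every $n$; this is trivial if
$u_n=0$. Subtracting the expression for $n=1$ from the others gives
$\|g^i\eta\|<1/(2g)$ for $0\le i\le N-2$. If $\|x\|<1/(2g)$, then
$\|gx\|=g\|x\|$. Hence $\|\eta\|<1/(2g^{N-1})<1/q$, so $\eta=0$.

\emph{Rate.} A query is zero with probability $1/\Psi_1$. Therefore
\[
H(\bA_n)\le1+\Bigl(1-\frac1{\Psi_1}\Bigr)\log_2(4g)
=\Bigl(1-\frac1{\Psi_1}\Bigr)\frac L{N-1}+O(1),
\]
and summing over $n$ gives the rate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $N\ge M$ we have $w_1=N-M+1$ and $w_a=O(N)$. By~\eqref{eq:y}, $y_M=N-1$, and
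$y_{M+1}=0$ if $M<K$. The term $y_0$ does not occur in the recursion for $i>M$.
Induction on $d$ gives $y_{M+d}=O(N^{1+\lfloor d/2\rfloor})$. For even $d\ge2$ it
follows that
\[
y_{M+d}=(N-M+1)\,y_{M+d-2}+O(N^{d/2}),
\]
so $y_{M+d}=(1+O(1/N))N^{1+d/2}$ for all even $d$.

Thus $\Psi_1=O(N^{s+1})$ in all cases. If $K-M$ is even, then
$\Psi_1=y_K+O(N^s)=(1+O(1/N))N^{s+1}$. The theorem follows from
$N^{s+1}\le\Psi^*\le\Psi_1$ and the identity
$R(\Psi)-(1-1/N)=(1-1/N)/(\Psi-1)$.
\end{proof}

\section{The Exterior-Power Protocol}\label{sec:ext}

In this section we complete the proof of Theorem~\ref{thm:ach}. The protocol has
two versions: Version~A gives $\Psi_2$ and Version~B gives $\Psi_3$. If $M=K$,
then $\Psi_2=N=\Psi_1$, so in Version~A we assume $r\ge2$.

Let $E$ be a free $\Z$-module of rank $d$. For a linear functional
$\ell:E\to\Z$, contraction with $\ell$ is the map
\[
\iota_\ell(v_1\wedge\dots\wedge v_j)=\sum_{i=1}^j(-1)^{i-1}\ell(v_i)\,
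v_1\wedge\dots\wedge\widehat{v_i}\wedge\dots\wedge v_j ,
\]
where the hat marks an omitted factor. Given multiplicities
$\nu_1,\dots,\nu_{d+1}$, let $U_j=\Z^{\nu_j}$, and let $U_j=0$ for all other $j$.
Put
\[
\mathcal A=\bigoplus_{j\ge1}\Lambda^jE\otimes U_j,\qquad
\mathcal P=\bigoplus_{j\ge1}\Lambda^{j-1}E\otimes U_j .
\]
Then $\iota_\ell$ maps $\mathcal A$ to $\mathcal P$. A basis of $\mathcal A$ will
index the answer symbols, and a basis of $\mathcal P$ will index random
projections of the messages. These modules and their bases are public. The two
versions use the following data.
\begin{itemize}
\item \emph{Version A.} $E$ consists of the integer polynomials of degree less
than $r$. With $\kappa=\min\{N,r\}$, let $\nu_j=\kappa(N-1)^{j-1}$ for $j<r$,
$\nu_r=(N-\kappa)(N-1)^{r-2}$, and $\nu_{r+1}=0$.
\item \emph{Version B.} $E=\Z^K$, with basis $e_1,\dots,e_K$. For a rational
$\rho\ge\sqrt N-1$, let $\nu_j=\nu\rho^j$, where the positive integer $\nu$
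clears the denominators.
\end{itemize}
Let $D_0=\rank\mathcal A$. Let $I_0=\nu_1$ in Version~A and $I_0=2\nu_1+\nu_2$ in
Version~B. For a message length $m$, put
\[
L_0=(N-1)D_0+I_0,\qquad t=\lceil (N+1)(m+1)/L_0\rceil,\qquad
g=\lfloor q^{1/(N+1)}\rfloor .
\]

\noindent\textbf{Exterior-Power protocol:} There are five steps.

\step1 The user chooses functionals $\ell_k$ for $k\ne W$, a functional
$\ell_{W,n}$ for each server $n$, a splitting $E=G\oplus V$, and an element
$z\in V$.

In Version~A, the user labels the points of $[K+N-1]$, in uniformly random order,
as $\omega_k$ ($k\neq W$) and $\omega_{W,n}$ ($n\in[N]$). The functionals are the
evaluations at these points. Let $z(x)=\prod_{k\notin S}(x-\omega_k)$, which is
monic of degree $r-1$. Let $V=\Z z$, and let $G$ consist of the polynomials of
degree less than $r-1$.

In Version~B, $\ell_k$ is the $k$-th coordinate and every $\ell_{W,n}$ is the
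$W$-th coordinate. Let $z=\sum_{k\in S\setminus\{W\}}e_k$ and
$V=\Z z\oplus\Z e_W$. Let $G$ be spanned by the $e_k$ with $k\notin\{W,k_0\}$,
where $k_0=\min(S\setminus\{W\})$.

Let $\pi$ be the projection onto $G$ along $V$. Let $z^*$ be the functional that
is $1$ on $z$ and vanishes on $G$, and also on $e_W$ in Version~B. In both
versions, for $k\ne W$,
\begin{equation}\label{eq:split}
\ell_k=\ell_k\circ\pi+\ell_k(z)\,z^*,\qquad \ell_k(z)\ne0\iff k\in S .
\end{equation}

\step2 Let $B_i=\bigoplus_{b\ge0}\Lambda^bV\otimes U_{i+b}$, which contains $U_i$
as its summand with $b=0$. Writing the factors from $G$ first gives
\begin{equation}\label{eq:decomp}
\mathcal A=\bigoplus_{i\ge0}\Lambda^iG\otimes B_i,\qquad
\mathcal P=\bigoplus_{i\ge1}\Lambda^{i-1}G\otimes B_i,\qquad \rank B_0=I_0 .
\end{equation}
For each server $n$ and each level $1\le i\le\rank G+1$, the user fixes a
permutation $h_{n,i}$ of the natural basis of $B_i$. Level $i$ is
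\emph{separated} if the submodules $h_{n,i}(U_i)$, $n\in[N]$, are spanned by
disjoint sets of basis vectors. This can be arranged whenever
$\rank B_i\ge N\nu_i$.

In Version~B, $\rank B_i=(1+\rho)^2\nu_i\ge N\nu_i$, and the user separates every
level.

In Version~A, $\rank B_i=N\nu_i$ for $1\le i\le r-2$, and the user separates
these levels. The basis of $B_{r-1}$ is divided into $N$ blocks of size
$(N-1)^{r-2}$, and $h_{n,r-1}$ maps $U_{r-1}$ onto the span of the blocks
$n,\dots,n+\kappa-1$ modulo $N$. Each basis vector then lies in exactly $\kappa$
of these images. At level $r$ the permutations are identities.

Let $h_n$ act on both modules in~\eqref{eq:decomp} by $h_{n,i}$ on the factor
$B_i$, and as the identity on $B_0$. It commutes with each
$\iota_{\ell_k\circ\pi}$, since that contraction acts only on the factor
$\Lambda^iG$.

\step3 The user sets $\beta_k=c_k/\ell_k(z)$ for $k\in S\setminus\{W\}$, draws
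independent uniform $\beta_k\in\F_q^\times$ for $k\notin S$, and sets
$\beta_{W,n}=-c_Wg^n$. The user also draws $t$ independent uniform homomorphisms
$\gamma:\mathcal P\to\F_q^m$. Server $n$ receives the $t$ maps $\gamma h_n$ and
the list $(\ell_k,\beta_k)_{k\in[K]}$, in which the $W$-th entry is
$(\ell_{W,n},\beta_{W,n})$.

\step4 For each $\gamma$, server $n$ uses its own list to form the additive map
\[
F_n(x)=\sum_{k=1}^K\beta_k\,\langle\gamma h_n\iota_{\ell_k}x,\,X_k\rangle\in\F_q,
\qquad x\in\mathcal A,
\]
where $\langle\cdot,\cdot\rangle$ is the dot product on $\F_q^m$. It returns
$\tau_g(F_n(x))$ for every $x$ in the public basis of $\mathcal A$.

\step5 Let $\mathcal E$ be the event that two databases with different $W$-th
messages give the same side information and the same answers in Step~4. This
event is determined by $W,S,C$ and the queries, so the user knows in advance
whether it occurs. Let
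\[
\phi_{W,S}(Q_1)=\Pr(\mathcal E\mid Q_1,W,S),\qquad
\phi(Q_1)=\max_{W,S}\phi_{W,S}(Q_1).
\]
The user attaches one bit to the first query. On $\mathcal E$ the bit is $1$.
Outside $\mathcal E$ it is $1$ with probability
$(\phi-\phi_{W,S})/(1-\phi_{W,S})$. If the bit is $1$, the first server also
returns the whole database.

\medskip\noindent\textbf{Example 2.} For $N=2$ and $M=K-1$, Version~A has a short
analogue over an extension field, with traces in place of digits. Let $p>K$ be
prime, $q=p^3$, and $m=1$. Let $1,\zeta,\zeta^2$ be a basis of $\F_q$ over
$\F_p$, and let $i$ be the index outside $S$. The user draws distinct points
$\omega_k$ ($k\ne W$), $\omega_{W,1},\omega_{W,2}$ uniformly from $\F_p$, draws
$\beta_i$ uniformly from $\F_q^\times$, and sets
\[
\beta_k=\frac{c_k}{\omega_k-\omega_i}\quad(k\in S\setminus\{W\}),\qquad
\beta_{W,n}=c_W\zeta^n .
\]
Whatever $(W,S)$ is, each server sees uniformly random distinct points and
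independent uniform non-zero multipliers. Using its own $W$-th entry, it returns
\[
\sum_k\operatorname{Tr}(\beta_kX_k)\qquad\text{and}\qquad
\sum_k\omega_k\operatorname{Tr}(\beta_kX_k).
\]
Write $T_n=\operatorname{Tr}(\zeta^nc_WX_W)$. The differences between the two
servers' answers are $T_1-T_2$ and $\omega_{W,1}T_1-\omega_{W,2}T_2$, which give
$T_1$ and $T_2$. At server~1, the second symbol minus $\omega_i$ times the first
equals $\operatorname{Tr}(Y)-T_0+(\omega_{W,1}-\omega_i)T_1$, which gives $T_0$.
The three traces determine $X_W$. Four symbols of $\F_p$ are downloaded for three
desired ones, so the rate $3/4$ is attained without taking a limit.

\medskip
We return to the general protocol. Let
\[
\mathcal K=\Bigl\{(x_1,\dots,x_N)\in\mathcal A^N:\ \sum_nh_nx_n\in B_0\Bigr\}.
\]
This is the kernel of a surjection onto $\mathcal A/B_0$, so it is free of rank
$ND_0-(D_0-I_0)=L_0$. For $(x_1,\dots,x_N)\in\mathcal K$, define elements of
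$\mathcal P$ by
\[
p_0=\sum_nh_n\iota_{z^*}x_n,\qquad p_n=h_n\iota_{\ell_{W,n}}x_n\quad(n\in[N]).
\]
For $k\ne W$, the contraction $\iota_{\ell_k\circ\pi}$ commutes with the $h_n$
and vanishes on $B_0$. By~\eqref{eq:split},
$\sum_nh_n\iota_{\ell_k}x_n=\ell_k(z)p_0$. Substituting the multipliers of Step~3
gives
\begin{equation}\label{eq:align}
\sum_{n=1}^NF_n(x_n)=\langle\gamma p_0,Y\rangle
-\sum_{n=0}^Ng^n\langle\gamma p_n,c_WX_W\rangle .
\end{equation}
Thus each element of $\mathcal K$ gives an equation in $Y$ and $X_W$ alone. The
next lemma shows that none of these equations is redundant.

\begin{lemma}\label{lem:inj}
In both versions, the map $(x_1,\dots,x_N)\mapsto(p_0,\dots,p_N)$ is injective on
$\mathcal K$.
\end{lemma}

\begin{proof}
Suppose that $p_0=\dots=p_N=0$. We can write
\[
x_n=\sum_{j\ge1}(u_{n,j}+v_{n,j}\wedge z),\qquad
u_{n,j}\in\Lambda^jG\otimes U_j,\quad v_{n,j}\in\Lambda^{j-1}G\otimes U_j .
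\]
In Version~A every element of $\mathcal A$ has this form. In Version~B, the
condition $p_n=0$ excludes the terms that contain $e_W$. The condition $p_0=0$
and the definition of $\mathcal K$ say that, for all $j\ge1$,
\begin{align}
\sum_nh_nv_{n,j}&=0,\label{eq:r1}\\
\sum_nh_n(u_{n,j}+v_{n,j+1}\wedge z)&=0.\label{eq:r2}
\end{align}

In Version~B all levels are separated. So~\eqref{eq:r1} gives $v_{n,j}=0$ for all
$n,j$, and then~\eqref{eq:r2} gives $u_{n,j}=0$.

In Version~A, extend scalars to $\mathbb Q$ and let
$\lambda_n=\ell_{W,n}/\ell_{W,n}(z)$. The denominator is non-zero because the
evaluation points are distinct. The part of $\iota_{\lambda_n}x_n=0$ that does
not contain $z$ gives
\begin{equation}\label{eq:r3}
v_{n,j}=(-1)^j\iota_{\lambda_n}u_{n,j}.
\end{equation}
Since $\rank G=r-1$, we have $u_{n,j}=0$ for $j\ge r$, and hence $v_{n,j}=0$ for
$j\geq r$.

Next consider $j=r-1$. Let $\Omega$ generate $\Lambda^{r-1}G$, and write
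$h_nu_{n,r-1}=\Omega\otimes\sigma_n$ with $\sigma_n\in h_{n,r-1}(U_{r-1})$.
Equation~\eqref{eq:r2} gives $\sum_n\sigma_n=0$. The map
$\lambda\mapsto\iota_\lambda\Omega$ is injective on functionals on $G$,
so~\eqref{eq:r1} and~\eqref{eq:r3} give $\sum_n\lambda_n|_G\otimes\sigma_n=0$. As
$\lambda_n(z)=1$, these two relations together say that
$\sum_n\lambda_n\otimes\sigma_n=0$ on all of $E$. Each coordinate of $B_{r-1}$
occurs in at most $\kappa\le r$ of the $\sigma_n$. Evaluations at $r$ or fewer
distinct points are linearly independent on $E$. Therefore every $\sigma_n$ is
zero, and $u_{n,r-1}=v_{n,r-1}=0$.

Finally, take $j=r-2,\dots,1$ in turn. Since $v_{n,j+1}=0$ and level $j$ is
separated, \eqref{eq:r2} gives $u_{n,j}=0$. Then~\eqref{eq:r3} gives $v_{n,j}=0$.
\end{proof}

\begin{lemma}\label{lem:fail}
Fix $N,K,M,m$ and the multiplicities. For every $(W,S)$,
$\Pr(\mathcal E\mid W,S)=O(1/q)$ as $q\to\infty$.
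\end{lemma}

\begin{proof}
Condition on everything except the maps $\gamma$. Steps~1 and~2 have finitely
many outcomes and do not depend on $q$, so the constants below can be chosen
uniformly. Let $P=\rank\mathcal P$. Let $\Theta$ be the integer
$L_0\times(N+1)P$ matrix whose rows are the coordinates of $(p_0,\dots,p_N)$ for
the elements of a basis of $\mathcal K$. Its columns are indexed by pairs
$(n,b)$, where $0\le n\le N$ and $b$ is a basis vector of $\mathcal P$. By
Lemma~\ref{lem:inj}, $\Theta$ has rank $L_0$.

Suppose that two databases $X,X'$ witness $\mathcal E$, and let
$\eta=c_W(X_W-X'_W)\ne0$. For a basis element of $\mathcal K$, the left side
of~\eqref{eq:align} is a bounded integer combination of the values quantized in
Step~4. By~\eqref{eq:norm}, each of the $t$ maps $\gamma$ satisfies
\begin{equation}\label{eq:test}
\Bigl\|\sum_{n,b}\Theta_{i,(n,b)}\,g^n\langle\gamma b,\eta\rangle\Bigr\|=O(1/g)
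\qquad\text{for all }i\in[L_0].
\end{equation}

We bound the probability of~\eqref{eq:test} for one fixed $\eta\ne0$ and one
$\gamma$. The $P$ elements $\chi_b=\langle\gamma b,\eta\rangle$ are independent
and uniform on $\F_q$. The numbers $\delta_{n,b}=\tau_g(g^n\chi_b)$,
$0\le n\le N$, are the first $N+1$ base-$g$ digits of $\bar\chi_b/q$. A given
string of such digits has probability at most $g^{-N-1}+1/q\le2g^{-N-1}$. So each
value of the vector $\delta=(\delta_{n,b})$ has probability $O(g^{-(N+1)P})$.

Modulo $1$, the number $g^n\bar\chi_b/q$ is within $1/g$ of $\delta_{n,b}/g$.
Hence~\eqref{eq:test} restricts $\Theta\delta$ to $O(1)$ values modulo $g$.
Choose $L_0$ columns of $\Theta$ that form a non-singular matrix $\Theta_0$. Once
the digits in the other columns and the value of $\Theta\delta$ modulo $g$ are
fixed, the Smith normal form shows that at most $|\det\Theta_0|$ vectors $\delta$
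remain. So $O(g^{(N+1)P-L_0})$ vectors $\delta$ are possible,
and~\eqref{eq:test} has probability $O(g^{-L_0})$.

The $t$ maps are independent, and $tL_0\ge(N+1)(m+1)$. A union bound over $\eta$
gives
\[
\Pr(\mathcal E\mid W,S)=O\bigl(q^mg^{-(N+1)(m+1)}\bigr)=O(1/q).\qedhere
\]
\end{proof}

\begin{lemma}
The Exterior-Power protocol satisfies the recoverability and $(W,S)$-privacy
conditions. The supremum of its rates is at least $R(\Psi_2)$ in Version~A and at
least $R(\Psi_3)$ in Version~B.
\end{lemma}

\begin{proof}
\emph{Recoverability.} Outside $\mathcal E$, the side information and the answers
determine $X_W$. On $\mathcal E$, the user receives the whole database.

\emph{Privacy.} The functionals seen by a server are evaluations at $K$ uniformly
random distinct points in Version~A, and are fixed in Version~B. Given the
outcomes of Steps~1 and~2, the $K$ multipliers that it sees are independent and
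uniform on $\F_q^\times$, because the $c_k$ are. Given also the multipliers, the
maps $\gamma h_n$ are independent and uniform, because $h_n$ is an automorphism
of $\mathcal P$. So the law of the query in Step~3 does not depend on $(W,S)$.
Given $(Q_1,W,S)$, the bit of Step~5 equals $1$ with probability $\phi(Q_1)$,
which does not depend on $(W,S)$ either. No step uses the messages to form a
query, and privacy follows.

\emph{Rate.} By Lemma~\ref{lem:fail}, the bit equals $1$ with probability at most
$\sum_{W,S}\Pr(\mathcal E\mid W,S)=O(1/q)$. Therefore
\[
\sum_nH(\bA_n)\le1+tND_0\log_2g+O(KL/q).
\]
Divide by $L=m\log_2q$, let $q\to\infty$, and then let $m\to\infty$. The right
side tends to $ND_0/L_0$, whose inverse is $R(L_0/I_0)$.

It remains to compute $L_0/I_0=1+(N-1)D_0/I_0$, where
$D_0=\sum_{j\ge1}\binom dj\nu_j$. In Version~A,
\[
\frac{L_0}{I_0}=\sum_{j=0}^{r-1}\binom rj(N-1)^j
+\Bigl(\frac N\kappa-1\Bigr)(N-1)^{r-1}
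=N^r-\Bigl(N-\frac N\kappa\Bigr)(N-1)^{r-1}=\Psi_2 .
\]
In Version~B,
\[
\frac{L_0}{I_0}=1+(N-1)\,\frac{(1+\rho)^K-1}{(1+\rho)^2-1},
\]
which tends to $N^{K/2}=\Psi_3$ as $\rho$ decreases to $\sqrt N-1$.
\end{proof}

\section{Conclusion}

We considered multi-server PIR-PCSI when the demand is one of the messages in the
side information, with the capacity taken over all field sizes. The rate
of~\cite{kkhs} is suboptimal for all $N\ge2$ and $2\le M<K$. For fixed $K,M$ and
large $N$, the capacity exceeds $1-1/N$ by an amount of order
$N^{-\lfloor(K-M)/2\rfloor-1}$, and the leading constant is $1$ when $K-M$ is
even. We found the capacity exactly for $M=2$ with even $K$, and for $N=2$ with
$M=K-1\ge3$. We have not determined the leading constant for odd $K-M$, the exact
capacity for general parameters, or the capacity over a general fixed field.

\end{document}
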